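# A last-iterate principle for convex minimization, with sharp rates for a contraction algorithm using two inertial terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative methods for a convex function that attains its minimum on a Hilbert space. Suppose that a method has stepsizes bounded above and away from zero, and satisfies a relative error condition, a nonmonotone decrease condition and a consistency condition. We prove that its last residual is at most a constant times its best earlier residual. The residual and the objective error of the last iterate are then $O(1/N)$, and $o(1/N)$ along each run. Without consistency the residual bound is false. On composite convex problems, the theorem covers the self-adaptive contraction algorithm of Suantai, Cholamjiak, Inkrong and Kesornprom for all parameters that they allow. For a small initial stepsize, equal starting points and inertial coefficients in an explicit range, we determine the exact leading term of its worst-case objective error. Summable inertia does not improve this term. We also obtain last-iterate rates for hybrid proximal extragradient, heavy ball, randomized coordinate and variance-reduced methods.

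*Key words and phrases.* convex minimization, variational inclusion, contraction algorithm, inertial method, last iterate, convergence rate.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. We consider the variational inclusion $0\in\partial g(x)+\nabla f(x)$, that is, the problem

$$\min_{x\in H}\ F(x)=g(x)+f(x),\tag{1.1}$$

where $g$ is proper, lower semicontinuous and convex, and $f$ is convex with an $L$-Lipschitz gradient. We assume that a minimizer $x^*$ exists and put $F^*=F(x^*)$. The quality of a point $y$ is measured by the objective error $F(y)-F^*$ or by the residual $\operatorname{dist}(0,\partial F(y))$.

Along the gradient flow of $F$, the residual decreases and the objective is a convex function of time [4]. In 1991, Güler [8] proved that the proximal point algorithm with stepsizes $a_k$, started at distance $R$ from $x^*$, has residual at most $R/\sum a_k$. Its exact worst-case objective error is $R^2/(4\sum a_k)$ [22]; see [7] for the gradient method. These two methods decrease the residual at every step, so their last iterate is also their best one.

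In 1999, Solodov and Svaiter [19] introduced the hybrid proximal extragradient method. In terms of the $\varepsilon$-subdifferential, it reads

$$v_k\in\partial_{\varepsilon_k}F(y_k),\qquad \|a_kv_k+y_k-x_k\|^2+2a_k\varepsilon_k\le\sigma^2\|y_k-x_k\|^2,\qquad x_{k+1}=x_k-a_kv_k,\tag{1.2}$$

with $\sigma\in[0,1)$. It contains Tseng's method [23] and the extragradient method [14]. For monotone operators, Monteiro and Svaiter [13] obtained the rate $O(N^{-1/2})$ for the best iterate and $O(1/N)$ for an average. In 2014, Cai, Gu and He [5] obtained the rate $O(1/N)$ for averages of projection and contraction iterates.

In 2024, Suantai et al. [20] equipped the contraction algorithm of Zhang and Wang [25] with two inertial terms and a self-adaptive stepsize. For (1.1), their iteration is

$$\begin{aligned}
w_k&=x_k+\eta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}),\\
y_k&=\operatorname{prox}_{\lambda_kg}(w_k-\lambda_k\nabla f(w_k)),\\
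d_k&=w_k-y_k-\lambda_k(\nabla f(w_k)-\nabla f(y_k)),\\
x_{k+1}&=w_k-\gamma\beta_kd_k,
\end{aligned}\tag{1.3}$$

where $\gamma\in(0,2)$, $\mu\in(0,1)$ and

$$\beta_k=\frac{\langle w_k-y_k,d_k\rangle}{\|d_k\|^2},\qquad \lambda_{k+1}=\min\Big\{\lambda_k,\frac{\mu\|w_k-y_k\|}{\|\nabla f(w_k)-\nabla f(y_k)\|}\Big\}.\tag{1.4}$$

They proved weak convergence for nonnegative summable $\eta_k,\delta_k$. The purpose of the inertial terms is speed, but no rate is proved in [20].

For such methods the usual analysis provides no decreasing residual, and last-iterate estimates have been obtained one method at a time. The extragradient method has last residual $O(N^{-1/2})$ on monotone variational inequalities [6]; see [18] for adaptive versions. Last-iterate objective bounds are known for the heavy ball method [21], coordinate descent [10, 12] and Douglas–Rachford splitting [11]. Even for smooth functions, however, an objective error $O(1/N)$ only yields a residual $O(N^{-1/2})$ at the same point.

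This paper proves a general principle for convex minimization: under three conditions, *the last residual is at most a constant times the best one* (Theorem 3.1). The last residual is then $O(1/N)$, and the last objective error obeys the bound of the proximal point algorithm to first order (Theorem 3.2). We verify the conditions for (1.3) in Theorem 3.3, and for four other families of methods in Section 5. To our knowledge, neither the principle nor these $O(1/N)$ last-residual bounds were known in this generality. We make no claim about inclusions that do not come from a convex function.

The main tool is a monotonicity formula. Comparing the iterates with the midpoint of two of them shows that the objective values satisfy the Hermite–Hadamard inequality up to a small error. Exact convexity of these values can fail even for gradient descent [3]. The approximate inequality nevertheless makes a weighted rate of decrease almost monotone across time scales, with summable losses. The use of iterates as comparison points goes back at least to Shamir and Zhang [17]. For the sharp objective constant we adapt the weights of Zamani and Glineur [24].

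Section 2 collects the tools, and Section 3 contains the main theorems. Section 4 gives examples showing sharpness. Applications follow in Section 5 and conclusions in Section 6.

## 2. Preliminaries and lemmas

For $y\in\operatorname{dom}F$ and $\varepsilon\ge0$, we write $v\in\partial_\varepsilon F(y)$ if
$$F(p)\ge F(y)+\langle v,p-y\rangle-\varepsilon\qquad\text{for all }p\in H.$$
Proximal mappings are nonexpansive. For $f$ as in (1.1), put $D_f(p,x)=f(p)-f(x)-\langle\nabla f(x),p-x\rangle$. We use the standard inequalities

$$\frac1{2L}\|\nabla f(p)-\nabla f(x)\|^2\le D_f(p,x)\le\frac L2\|p-x\|^2.\tag{2.1}$$

**Lemma 2.1** (Opial [16]). *Let $Z\subset H$ be nonempty. If $\lim\|y_k-z\|$ exists for every $z\in Z$, and all weak sequential cluster points of $\{y_k\}$ lie in $Z$, then $\{y_k\}$ converges weakly to a point of $Z$.*

**Lemma 2.2.** *In problem (1.1), let $v\in\nabla f(x)+\partial g(y)$. Then, for all $p\in H$,*
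$$F(p)\ge F(y)+\langle v,p-y\rangle-\tfrac L2\|y-x\|^2+D_f(p,x).$$

*Proof.* Add the subgradient inequality for $g$ at $y$ to the identity $f(p)=f(y)+\langle\nabla f(x),p-y\rangle-D_f(y,x)+D_f(p,x)$, and use (2.1). □

**Lemma 2.3.** *Let $G$ be a step function on $(0,T]$. For $0<t\le T/2$ define*
$$\Lambda(t)=\int_{t/2}^{2t}G(\tau)\,(t^{-2}-\tau^{-2})\,d\tau .$$
*Then $\Lambda$ is locally Lipschitz, and*

$$\Lambda(t)=\int_t^{2t}\big[G(\tau)-G(t^2/\tau)\big](t^{-2}-\tau^{-2})\,d\tau,\tag{2.2}$$

$$\Lambda'(t)=-\frac2{t^3}\int_{t/2}^{2t}\Big[G(\tau)-\frac{G(t/2)+G(2t)}2\Big]d\tau\quad\text{for almost every }t.\tag{2.3}$$

*Proof.* The function $G$ is bounded, so $\Lambda$ is locally Lipschitz. The substitution $\tau\mapsto t^2/\tau$ on $[t/2,t]$ gives (2.2). Differentiation gives
$$\Lambda'(t)=\frac3{2t^2}\big(G(2t)+G(t/2)\big)-\frac2{t^3}\int_{t/2}^{2t}G(\tau)\,d\tau,$$
which is (2.3). □

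## 3. Main results

At first, $F$ is any proper, lower semicontinuous convex function on $H$. Consider points $y_k\in\operatorname{dom}F$, vectors $v_k\in H$, stepsizes $\alpha_k>0$ and residuals $r_k\ge0$, indexed by a finite or infinite interval of integers. For $j\le n$ write
$$F_k=F(y_k),\qquad S_{j,n}=\sum_{k=j}^nr_k^2,\qquad h=n-j+1.$$
Let $K\ge1$ and $\kappa\in(0,1/2]$. We call the sequence *admissible* if the following hold for all $k$ and all $j\le n$.

**Condition (i)** (relative error). $K^{-1}\le\alpha_k\le K$, $\ \|v_k\|\le Kr_k$ and $v_k\in\partial_{Kr_k^2}F(y_k)$.

**Condition (ii)** (decrease). $S_{j,n}\le K\big(r_j^2+F_j-\min_{j\le k\le n}F_k\big)$.

**Condition (iii)** (consistency). $\big\|y_n-y_j+\sum_{k=j}^{n-1}\alpha_kv_k\big\|\le Kh^{1/2-\kappa}S_{j,n}^{1/2}$.

**Remark 3.1.** Conditions (i) and (ii) are nonmonotone relatives of the conditions of Attouch, Bolte and Svaiter [1]. With $\kappa=0$, Condition (iii) would follow from the Cauchy–Schwarz inequality whenever $\|y_{k+1}-y_k\|=O(r_k+r_{k+1})$. Thus it asks only for some cancellation among the errors. Telescoping errors and orthogonal errors both give $\kappa=1/2$.

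Until the end of the proof of Theorem 3.2, the letters $C,c$ denote positive constants depending only on $K$ and $\kappa$. They may change from line to line.

**Lemma 3.1.** *Assume Conditions (i) and (iii). Let $j\le n$ and $S=S_{j,n}$. For $j\le k\le n$ and $p\in\operatorname{dom}F$,*

$$\|y_k-y_j\|\le C\sqrt{hS},\qquad F_j-F_k\le Cr_j\sqrt{hS},\qquad |F_j-F_n|\le CS,\tag{3.1}$$

$$\sum_{k=j}^n\alpha_k(F_k-F(p))\le\tfrac12\|y_j-p\|^2-\tfrac12\|y_n-p\|^2+Ch^{1/2-\kappa}\sqrt S\,\|y_n-p\|+Ch^{1-\kappa}S.\tag{3.2}$$

*Moreover,*

$$\sum_{k=j}^n\alpha_k\Big(F_k-\frac{F_j+F_n}2\Big)\le Ch^{1-\kappa}S,\tag{3.3}$$

$$\sum_{k=j}^n\alpha_k\Big(F_k-\min_{j\le i\le k}F_i\Big)\le Ch^{1-\kappa}S.\tag{3.4}$$

*Proof.* The first bound in (3.1) follows from Conditions (i), (iii) and $\sum_{k=j}^n r_k\le\sqrt{hS}$. The second follows from $F_j-F_k\le Kr_j\|y_k-y_j\|+Kr_j^2$. The subgradient inequalities at two consecutive points give $|F_{k+1}-F_k|\le C(r_k^2+r_{k+1}^2)$, and summation gives the third.

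Put $z_k=y_j-\sum_{i=j}^{k-1}\alpha_iv_i$ for $j\le k\le n+1$. By Condition (i),
$$\alpha_k(F_k-F(p))\le\tfrac12\|z_k-p\|^2-\tfrac12\|z_{k+1}-p\|^2+Cr_k\|y_k-z_k\|+Cr_k^2.$$
By Conditions (i) and (iii), both $\|y_k-z_k\|$ and $\|y_n-z_{n+1}\|$ are at most $Ch^{1/2-\kappa}\sqrt S$. Sum over $k$ and use
$$\|z_{n+1}-p\|^2\ge\|y_n-p\|^2-2\|y_n-p\|\,\|y_n-z_{n+1}\|$$
to obtain (3.2).

For $p=(y_j+y_n)/2$, the first two terms on the right of (3.2) cancel. Since $F(p)\le(F_j+F_n)/2$, inequality (3.3) follows from (3.1).

For $p=y_j$, (3.2) and (3.1) give $\sum_{k=j}^n\alpha_k(F_k-F_j)\le Ch^{1-\kappa}S$. Split $[j,n]$ into blocks, starting a new block whenever $F_k$ reaches a new minimum. Applying this inequality on each block and adding proves (3.4). □

**Theorem 3.1.** *For every admissible sequence and all $j\le n$,*

$$r_n^2\le\frac{C}{n-j+1}\,S_{j,n}\qquad\text{and}\qquad S_{j,n}\le C(n-j+1)\,r_j^2.\tag{3.5}$$

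*In particular, $r_n\le C\min_{j\le n}r_j$.*

*Proof.* Condition (ii) and (3.1) give $S_{j,n}\le Cr_j\sqrt{hS_{j,n}}$, which is the second inequality.

For the first, fix $j,n$ and measure time backwards from $n$. Put $\tau_k=\alpha_k+\dots+\alpha_n$, $\tau_{n+1}=0$ and $T=\tau_j$. Let $\nu(\tau)=k$ for $\tau\in(\tau_{k+1},\tau_k]$, and define
$$G(\tau)=F_{\nu(\tau)},\qquad Q(t)=t^{-1}S_{\nu(t),n}.$$
For $t\ge1$, the interval $[\nu(t),n]$ contains at most $2Kt$ indices. Let $\Lambda$ be as in Lemma 2.3. In Steps 1 and 2, assume $1\le t\le T/2$ and put $a=\nu(2t)$.

*Step 1: $\Lambda$ is almost increasing.* Let $b=\nu(t/2)$. The integral in (2.3) differs from $\sum_{k=a}^b\alpha_k\big(F_k-\frac{F_a+F_b}2\big)$ only through the two end intervals, hence by at most $K|F_a-F_b|$. By (3.1) and (3.3), it is at most $Ct^{1-\kappa}S_{a,n}$. Therefore

$$\Lambda'(t)\ge-Ct^{-1-\kappa}Q(2t)\quad\text{for almost every }t.\tag{3.6}$$

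Also, (2.2) and the last bound in (3.1) give

$$\Lambda(T/2)\le CQ(T).\tag{3.7}$$

*Step 2: $\Lambda$ controls $Q$.* Put $U_k=F_k-\min_{a\le i\le k}F_i\ge0$.  For $\tau\in[t,2t]$, Condition (ii) yields

$$G(\tau)-G(t^2/\tau)\ge K^{-1}S_{\nu(\tau),\nu(t^2/\tau)}-r_{\nu(\tau)}^2-U_{\nu(t^2/\tau)}.\tag{3.8}$$

We have $\int_t^{2t}r_{\nu(\tau)}^2\,d\tau\le KS_{a,n}$. By a change of variable and (3.4),
$$\int_t^{2t}U_{\nu(t^2/\tau)}\,d\tau\le4\sum_{k=a}^n\alpha_kU_k\le Ct^{1-\kappa}S_{a,n}.$$

The interval $[\nu(3t/2),\nu(t)]$ contains at least $t/(2K)$ indices. One of them, say $i$, satisfies $tr_i^2\le2KS_{\nu(3t/2),\nu(t)}$. The second inequality in (3.5) now gives
$$tQ(t)\le S_{i,n}\le Ctr_i^2\le CS_{\nu(3t/2),\nu(t)}.$$
Thus the first term on the right of (3.8) is at least $ctQ(t)$ when $\tau\ge3t/2$, and it is nonnegative otherwise.

The weight in (2.2) lies in $[0,t^{-2}]$ and is at least $\frac59t^{-2}$ for $\tau\ge3t/2$. Integrating (3.8) against it, we obtain

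$$\Lambda(t)\ge cQ(t)-Ct^{-\kappa}Q(2t).\tag{3.9}$$

*Step 3: absorption.* Let $1\le t_0\le T$ and $M=\sup_{t_0\le t\le T}Q(t)<\infty$. For $t_0\le t\le T/2$, integrate (3.6) from $t$ to $T/2$ and use (3.7) and (3.9). This gives
$$Q(t)\le CQ(T)+Ct_0^{-\kappa}M.$$
For $t\ge T/2$ we have $Q(t)\le2Q(T)$. Choose $t_0=t_0(K,\kappa)$ with $Ct_0^{-\kappa}\le1/2$.

If $T\ge t_0$, it follows that $M\le CQ(T)$, so $r_n^2\le t_0Q(t_0)\le CQ(T)$. If $T<t_0$, then $r_n^2\le S_{j,n}\le t_0Q(T)$. Finally, $Q(T)\le KS_{j,n}/h$. □

**Theorem 3.2.** *Consider an admissible sequence starting at index $0$. Let $x^*$ minimize $F$, and put $D=\|y_0-x^*\|+r_0$.*

*(a) For every index $N$,*
$$\|y_N-x^*\|\le CD,\qquad r_N\le\frac{CD}{N+1},\qquad F_N-F^*\le\frac{CD^2}{N+1}.$$

*(b) If the sequence is infinite, then $r_N=o(1/N)$, $F_N-F^*=o(1/N)$, and $\{y_k\}$ converges weakly to a minimizer.*

*(c) If $R\ge0$ and $\|y_k-x^*\|\le R+Kr_k$ for all $k$, then*
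$$F_N-F^*\le\frac{R^2}{4(\alpha_0+\dots+\alpha_N)}+\frac{C(R+r_0)^2}{(N+1)^{1+\kappa/3}}.$$

*Proof.* Write $\Delta_k=F_k-F^*$.

(a) Fix $N$ and put
$$E=r_0+\max_{k\le N}\|y_k-x^*\|,\qquad B=\max_{k\le N}(k+1)r_k.$$
Theorem 3.1 gives $r_k\le Cr_0$, so Condition (i) gives $\Delta_k+r_k^2\le CEr_k$. Suppose that $B$ is attained at $n$, and let $j=\lfloor n/2\rfloor$. By (3.5) and Condition (ii),
$$(n+1)r_n^2\le CS_{j,n}\le CEr_j\le\frac{CEB}{n+1}.$$
Hence $B\le CE$, and $S_{j,n}\le CE^2/j$ whenever $1\le j\le n\le N$. If also $n\le2j$, then (3.2) with $p=x^*$ gives

$$\|y_n-x^*\|^2+2\sum_{k=j}^n\alpha_k\Delta_k\le\|y_j-x^*\|^2+CE^2j^{-\kappa}.\tag{3.10}$$

Summation over dyadic blocks removes the restriction $n\le2j$.

Choose a constant $j_0$ with $Cj_0^{-\kappa}\le1/4$. For $k\le j_0$, (3.1) and (3.5) give $\|y_k-x^*\|\le CD$. By (3.10), $E\le CD+E/2$. Thus $E\le CD$, and (a) follows.

(b) By (3.10), $\sum\Delta_k<\infty$ and $\lim\|y_k-x^*\|$ exists for every minimizer $x^*$. Weak lower semicontinuity of $F$ and Lemma 2.1 give weak convergence.

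For $j\le N/2$, (3.5) and Condition (ii) give $Nr_N^2\le C(r_j^2+\Delta_j)$. Summing over $N/4\le j\le N/2$, we find
$$N^2r_N^2\le C\sum_{j\ge N/4}(r_j^2+\Delta_j)\to0.$$
Finally, $\Delta_N\le CDr_N$.

(c) Put $\bar D=R+r_0$, so that $D\le C\bar D$. By (a), we may assume $N\ge4$. Let
$$j=\lceil\sqrt N\rceil,\qquad e=\bar Dj^{-\kappa},\qquad z_k=y_j-\sum_{i=j}^{k-1}\alpha_iv_i.$$
Applying Condition (iii) on dyadic blocks and using (a), we get $\|y_k-z_k\|+r_k\le Ce$ for $j\le k\le N$.

Let $\tau_k=\alpha_k+\dots+\alpha_N$ and $\tau_{N+1}=0$. Adapting [24], define the increasing weights $b_k=2/(\sqrt{\tau_k}+\sqrt{\tau_{k+1}})$ and
$$p_k=\frac1{b_k}\Big(b_jx^*+\sum_{i=j+1}^k(b_i-b_{i-1})y_i\Big),\qquad q_k=b_j(y_j-x^*)-\sum_{i=j}^{k-1}\alpha_ib_iv_i.$$
Summation by parts shows that $q_k$ is obtained from $b_k(y_k-p_k)$ by replacing every $y_i$ with $z_i$. Hence $\|q_k-b_k(y_k-p_k)\|\le Ceb_k$, and Condition (i) gives

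$$\tfrac12\|q_k\|^2-\tfrac12\|q_{k+1}\|^2\ge\alpha_kb_k^2\big(F_k-F(p_k)\big)-Ce\,b_k^2r_k.\tag{3.11}$$

By convexity of $F$ and summation by parts,
$$b_k\big(F_k-F(p_k)\big)\ge b_j\Delta_j+\sum_{i=j}^{k-1}b_i(\Delta_{i+1}-\Delta_i).$$
The weights satisfy
$$\sum_{k=i}^N\alpha_kb_k=2\sqrt{\tau_i},\qquad b_j\sqrt{\tau_j}\ge1,\qquad 2b_i\sqrt{\tau_{i+1}}=2-\tfrac12\alpha_ib_i^2.$$
Consequently,
$$\sum_{k=j}^N\alpha_kb_k^2\big(F_k-F(p_k)\big)\ge2\Delta_N-\tfrac12\sum_{i=j}^{N-1}\alpha_ib_i^2|\Delta_{i+1}-\Delta_i|.$$
Since $|\Delta_{i+1}-\Delta_i|\le C(r_i^2+r_{i+1}^2)$, summing (3.11) yields
$$\Delta_N\le\tfrac14b_j^2\|y_j-x^*\|^2+Ce\sum_{k=j}^Nb_k^2r_k.$$

Here $b_k^2\le4K/(N-k+1)$, so by (a) the last term is at most $C\bar D^2N^{-1-\kappa/2}\log N$. Moreover,
$$b_j^2\le\frac1{\tau_{j+1}}\le\frac1{\tau_0}+CN^{-3/2},\qquad \|y_j-x^*\|^2\le R^2+C\bar D^2N^{-1/2}.$$
This proves (c). □

We now return to the contraction algorithm.

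**Algorithm 3.1.** *Let $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda_1>0$ and $x_{-1},x_0,x_1\in H$. Let $\{\eta_k\}$ and $\{\delta_k\}$ be nonnegative, with $\eta_k\le\eta$ and $\delta_k\le\delta$ for all $k\ge k_0$, where $\theta=\eta+\delta<1$ and*

$$\gamma\,(1-\theta+2\theta^2+2\delta)<2(1-\theta)^2.\tag{3.12}$$

*For $k\ge1$, perform (1.3) and (1.4). If a denominator in (1.4) vanishes, take $\beta_k=1$ or $\lambda_{k+1}=\lambda_k$, respectively.*

**Remark 3.2.** Inequality (3.12) holds for all small $\eta,\delta$. Thus all nonnegative sequences tending to zero are allowed, including the summable ones of [20]. For $\delta=0$, (3.12) is the condition of Attouch and Cabot [2].

We use a two-step version of their weights, namely the unique bounded solution of
$$\omega_k=1+\eta_{k+1}\omega_{k+1}+\delta_{k+2}\omega_{k+2}.$$
It exists for $k\ge k_0$ by the contraction principle in $\ell^\infty$, and the recursion defines it for smaller $k$. We have $\omega_k\ge1$ for all $k$, and $\omega_k\le\omega:=1/(1-\theta)$ for $k\ge k_0$. Put $\Omega_N=\omega_1+\dots+\omega_N$.

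Define
$$s_k=x_{k+1}-x_k,\quad u_k=w_k-x_{k+1},\quad I_k=\|s_{k-1}\|^2+\|s_{k-2}\|^2,\quad r_k^2=\|w_k-y_k\|^2+I_k,$$

$$\hat x_k=w_k+\big(\eta_k(\omega_k-1)+\delta_{k+1}\omega_{k+1}\big)s_{k-1}+\delta_k(\omega_k-1)s_{k-2}.\tag{3.13}$$

Since $s_k=\eta_ks_{k-1}+\delta_ks_{k-2}-u_k$, the recursion for $\omega_k$ gives

$$\hat x_{k+1}=\hat x_k-\omega_ku_k.\tag{3.14}$$

The next lemma uses only the first line of (1.3), so it also applies to (1.2).

**Lemma 3.2.** *Let $\gamma,\eta_k,\delta_k,w_k$ be as in Algorithm 3.1. Suppose that, on an interval $J$ of indices $k\ge k_0$, we have $u_k=a_kv_k$ with $v_k\in\partial_{\varepsilon_k}F(y_k)$, $K_0^{-1}\le a_k\le K_0$, and*

$$\langle u_k,w_k-y_k\rangle-a_k\varepsilon_k\ge\gamma^{-1}\|u_k\|^2,\qquad\|w_k-y_k\|\le K_0\|u_k\|.\tag{3.15}$$

*Then the sequence is admissible on $J$, with $\alpha_k=\omega_ka_k$, $\kappa=1/2$ and $K=K(K_0,\gamma,\eta,\delta)$.*

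*If $J$ starts at $1$, $x_{-1}=x_0=x_1$ and $\|x_1-x^*\|\le R$, then also $r_1\le KR$ and $\|y_k-x^*\|\le R+Kr_k$ on $J$.*

*Proof.* Here constants depend on $K_0,\gamma,\eta,\delta$. From (3.15), $\|u_k\|\le\gamma r_k$ and $a_k\varepsilon_k\le\gamma r_k^2$, which gives Condition (i). Since $\|\hat x_k-y_k\|\le Cr_k$, (3.14) gives Condition (iii).

Fix $j\le n$ in $J$ and put $X=\sum_{k=j}^n\omega_k\|u_k\|^2$. As $\eta_k+\delta_k+1/\omega\le1$, convexity gives
$$\|s_k\|^2\le\eta_k\|s_{k-1}\|^2+\delta_k\|s_{k-2}\|^2+\omega\|u_k\|^2.$$
Multiply by $\omega_k$ and sum. By the recursion for $\omega_k$,

$$\sum_{k=j-2}^n\|s_k\|^2\le\omega(X+I_j),\qquad\text{and hence}\qquad S_{j,n}\le C(X+I_j).\tag{3.16}$$

The two coefficients in (3.13) are bounded by $\eta(\omega-1)+\delta\omega$ and $\delta(\omega-1)$, whose sum is $(\theta^2+\delta)\omega$. The Cauchy–Schwarz inequality and (3.16) therefore give
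$$\sum_{k=j}^n\omega_k\|u_k\|\,\|\hat x_k-w_k\|\le(\theta^2+\delta)\,\omega^2(X+I_j).$$
For $p\in\operatorname{dom}F$, (3.14) and (3.15) give
$$\tfrac12\|\hat x_k-p\|^2-\tfrac12\|\hat x_{k+1}-p\|^2\ge\alpha_k(F_k-F(p))+\omega_k\Big(\frac1\gamma-\frac\omega2\Big)\|u_k\|^2-\omega_k\|u_k\|\,\|\hat x_k-w_k\|.$$
Inequality (3.12) says exactly that $1/\gamma>\omega/2+(\theta^2+\delta)\omega^2$. Summing and using (3.16), we get

$$\tfrac12\|\hat x_{n+1}-p\|^2+\sum_{k=j}^n\alpha_k(F_k-F(p))+cS_{j,n}\le\tfrac12\|\hat x_j-p\|^2+CI_j.\tag{3.17}$$

With $j=1$, $I_1=0$ and $p=x^*$, this proves the last assertion of the lemma.

It remains to prove Condition (ii). Take $j=i$ and $p=y_i$ in (3.17). For a constant $\zeta>0$, the numbers $\Phi_k=F_k+\zeta r_k^2$ then satisfy

$$\sum_{k=i}^n\alpha_k(\Phi_k-F_i)\le Cr_i^2\qquad(i\le n\text{ in }J).\tag{3.18}$$

Choose a sufficiently large constant integer $m$. Whenever $i+m\in J$, (3.18) provides an index $i'\in(i,i+m]$ with
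$$\Phi_{i'}\le F_i+\tfrac\zeta2r_i^2=\Phi_i-\tfrac\zeta2r_i^2.$$
Given $j\le n$, start from $i_0=j$ and repeat this choice while $i_l+m\le n$. We obtain $i_0<\dots<i_q\le n$, with gaps at most $m$ and $n-i_q<m$, such that
$$\frac\zeta2\sum_{l=0}^qr_{i_l}^2\le\zeta r_j^2+F_j-F_{i_q}.$$
For $i\le k\le i+m$ in $J$, (3.18) and (3.1) give $S_{i,k}\le Cr_i^2+Cr_i\sqrt{S_{i,k}}$, so $S_{i,k}\le Cr_i^2$. Hence $S_{j,n}\le C\sum_lr_{i_l}^2$, and Condition (ii) follows. □

**Theorem 3.3.** *Apply Algorithm 3.1 to (1.1), and put $D=\max_{i=-1,0,1}\|x_i-x^*\|$. There is a constant $C$, depending only on $\gamma,\mu,\lambda_1L$ and the inertial parameters, with the following properties.*

*(a) For every $N\ge1$, we have $r_N\le C\min_{k\le N}r_k$ and*
$$\|x_{N+1}-x_N\|+\lambda_1\operatorname{dist}(0,\partial F(y_N))\le\frac{CD}N,\qquad F(y_N)-F^*\le\frac{CD^2}{\lambda_1N}.$$
*Both left-hand sides are $o(1/N)$, and $\{x_k\}$ converges weakly to a minimizer.*

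*(b) If $\lambda_1L\le\mu$, $k_0=1$, $x_{-1}=x_0=x_1$ and $\|x_1-x^*\|\le R$, then*
$$F(y_N)-F^*\le\big(1+CN^{-1/6}\big)\frac{R^2}{4\gamma\lambda_1\Omega_N}.$$

*Proof.* Replacing $F$ by $\lambda_1F$, we may assume $\lambda_1=1$. The stepsizes are nonincreasing and satisfy $\min\{1,\mu/L\}\le\lambda_k\le1$. Also, $v_k=d_k/\lambda_k$ belongs to $\partial F(y_k)$.

(a) Call $k$ *regular* if $k\ge k_0$ and $\lambda_{k+1}\ge\sqrt\mu\,\lambda_k$. At most $C$ indices are not regular. At a regular index, (1.4) gives
$$\|d_k-(w_k-y_k)\|\le\sqrt\mu\,\|w_k-y_k\|.$$
Hence $\|d_k\|\ge(1-\sqrt\mu)\|w_k-y_k\|$ and
$$\frac{1-\sqrt\mu}{(1+\sqrt\mu)^2}\le\beta_k\le\frac1{1-\sqrt\mu}.$$
By the definition of $\beta_k$, (3.15) holds with $a_k=\gamma\beta_k\lambda_k$ and $\varepsilon_k=0$. Lemma 3.2 therefore makes Theorems 3.1 and 3.2 applicable on every run of regular indices.

At every index, $\|u_k\|\le\gamma\|w_k-y_k\|$. Thus $\|s_k\|$, $\|w_{k+1}-y_k\|$ and $\|v_k\|$ are at most $Cr_k$. Since
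$$y_k=\operatorname{prox}_{\lambda_{k+1}g}\big(y_k+\lambda_{k+1}(v_k-\nabla f(y_k))\big),$$
nonexpansiveness gives $\|y_{k+1}-y_k\|\le(1+L)\|w_{k+1}-y_k\|+\|v_k\|$. Therefore

$$r_{k+1}+\|y_{k+1}-y_k\|\le Cr_k.\tag{3.19}$$

The same argument at $x^*$ gives $\|y_1-x^*\|+r_1\le CD$.

Use Theorems 3.1 and 3.2(a) on each regular run, and (3.19) for the at most $C$ remaining transitions. We obtain $r_n\le Cr_j$ and $\|y_n-x^*\|+r_n\le CD$ for all $j\le n$.

For $N\ge C$, the interval $[1,N]$ contains a regular run of length at least $N/C$. At its end the residual is at most $CD/N$, so $r_N\le CD/N$. For smaller $N$ this bound is already known. The displayed estimates follow, because $F(y_N)-F^*\le\|v_N\|\,\|y_N-x^*\|$. Theorem 3.2(b) on the final, infinite run gives the remaining claims, since $\|x_k-y_k\|\le Cr_k$.

(b) Now $\lambda_k=1$ for all $k$, so every index is regular. Put $e_k=\nabla f(w_k)-\nabla f(y_k)$. By (2.1), $\langle e_k,w_k-y_k\rangle\ge\|e_k\|^2/L\ge\|e_k\|^2$. Thus $\langle e_k,d_k\rangle\ge0$, which gives $\beta_k\ge1$ and $\alpha_k\ge\gamma\omega_k$. Apply Theorem 3.2(c) and the last assertion of Lemma 3.2, and use $\Omega_N\le\omega N$. □

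## 4. Examples

The first example shows that Theorem 3.3 is sharp.

**Example 4.1.** Take any parameters allowed in Algorithm 3.1, and let $N>1/\gamma$. On $H=\mathbb R$, put
$$f=0,\qquad g(x)=c|x|,\qquad c=\frac R{2\gamma\lambda_1\Omega_N},\qquad x_{-1}=x_0=x_1=R>0.$$
The stepsize remains $\lambda_1$. Let $k\le N$, and suppose that $u_i=\gamma\lambda_1c$ for $1\le i<k$. Then $s_i\le0$ for $i<k$, so (3.13) and (3.14) give
$$w_k\ge\hat x_k\ge R/2>\lambda_1c.$$
Hence $y_k=w_k-\lambda_1c>0$, $\beta_k=1$ and $u_k=\gamma\lambda_1c$. By induction,
$$\operatorname{dist}(0,\partial F(y_N))=\frac R{2\gamma\lambda_1\Omega_N},\qquad F(y_N)-F^*\ge\Big(1-\frac1{\gamma N}\Big)\frac{R^2}{4\gamma\lambda_1\Omega_N}.$$

Under the hypotheses of Theorem 3.3(b), the worst-case objective error is therefore

$$\big(1+O(N^{-1/6})\big)\frac{R^2}{4\gamma\lambda_1\Omega_N}.\tag{4.1}$$

This determines what the two inertial terms contribute in the worst case.

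- If $\eta_k,\delta_k\to0$, as in [20], then $\omega_k\to1$ and $\Omega_N\sim N$. The leading term is no better than without inertia.
- If $\eta_k\equiv\eta$ and $\delta_k\equiv\delta$ satisfy (3.12), then $\Omega_N=N/(1-\theta)$. The leading term equals that of the algorithm without inertia and with relaxation $\gamma/(1-\theta)$, which is less than $2$ by (3.12).

The second example shows that Theorem 3.2(a) fails for $\kappa=0$, even for strict descent on a quadratic.

**Example 4.2.** Fix $\epsilon\in(0,1]$. On $\mathbb R^{m+1}$ let $F(x)=\frac12\sum_{i=0}^m4^{-i}(x^{(i)})^2$, and let $\xi_i$ be $2^i$ times the $i$th unit vector. For $t\in[i-1,i]$ and $1\le i\le m$, put
$$\varphi(t)=2^{-m-\epsilon(m-t)},\qquad Y(t)=\varphi(t)\Big(\xi_i\cos\frac{\pi(i-t)}2+\xi_{i-1}\sin\frac{\pi(i-t)}2\Big).$$
On this interval,
$$F(Y)=\tfrac12\varphi^2,\qquad 2^{-i}\varphi\le\|\nabla F(Y)\|\le2^{1-i}\varphi,\qquad\|Y'\|\le3\cdot2^i\varphi.$$
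Let $y_0,\dots,y_N$ sample $Y$ as $t$ decreases from $m$ to $0$, with spacing $4^{-i}$ in $[i-1,i]$. Take $v_k=\nabla F(y_k)$, $r_k=\|v_k\|$ and $\alpha_k=1$. Then
$$\|y_{k+1}-y_k\|\le3r_k,\qquad F_k-F_{k+1}\ge\frac{\epsilon\ln2}4\,r_{k+1}^2.$$
Conditions (i)–(iii) hold with $\kappa=0$ and $K=6/\epsilon$, for every $m$. However, $\|y_0\|+r_0\le2$, $N\ge4^m$ and
$$r_N=2^{-m(1+\epsilon)}\ge N^{-(1+\epsilon)/2}.$$
Thus descent and relative error alone guarantee no fixed exponent larger than $1/2$ for the last residual.

## 5. Applications

In this section $\kappa=1/2$. When a method has a constant stepsize $\lambda$, the proof replaces $F$ by $\lambda F$ and takes $\lambda=1$.

### 5.1. Other methods for convex minimization

**Corollary 5.1.** *Let $F$ be proper, lower semicontinuous and convex, with a minimizer $x^*$. Consider (1.2) with $0<\underline a\le a_k\le\bar a$ and $\|x_1-x^*\|\le R$. With $C=C(\sigma,\underline a,\bar a)$,*
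$$\|v_N\|\le\frac{CR}N,\qquad\varepsilon_N\le\frac{CR^2}{N^2},\qquad F(y_N)-F^*\le\frac{(1+CN^{-1/6})R^2}{4(a_1+\dots+a_N)}.$$

*Proof.* Put $u_k=a_kv_k$. By (1.2),
$$(1-\sigma)\|x_k-y_k\|\le\|u_k\|\le(1+\sigma)\|x_k-y_k\|$$
and
$$2\langle u_k,x_k-y_k\rangle-2a_k\varepsilon_k\ge\|u_k\|^2+(1-\sigma^2)\|x_k-y_k\|^2\ge\frac2{1+\sigma}\|u_k\|^2.$$
Apply Lemma 3.2 with $\gamma=1+\sigma$, no inertia and $x_{-1}=x_0=x_1$. Then apply Theorem 3.2. □

For (1.1), this includes Tseng's method and the extragradient method with any constant stepsize less than $1/L$ [14]. We next treat a two-step version of the proximal heavy ball method [15].

**Corollary 5.2.** *For (1.1), let $\lambda>0$ and $\eta,\delta\in\mathbb R$ satisfy $|\eta|+|\delta|+\lambda L/2<1$, and let*
$$x_{k+1}=\operatorname{prox}_{\lambda g}\big(x_k-\lambda\nabla f(x_k)+\eta(x_k-x_{k-1})+\delta(x_{k-1}-x_{k-2})\big).$$
*With $D$ as in Theorem 3.3 and $C=C(\eta,\delta,\lambda L)$,*
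$$\operatorname{dist}(0,\partial F(x_{N+1}))\le\frac{CD}{\lambda N},\qquad F(x_{N+1})-F^*\le\frac{CD^2}{\lambda N}.$$
*Both left-hand sides are $o(1/N)$.*

*Proof.* Take
$$y_k=x_{k+1},\qquad v_k=-s_k+\eta s_{k-1}+\delta s_{k-2},\qquad r_k^2=\|s_k\|^2+I_k,\qquad\alpha_k=\frac1{1-\eta-\delta}.$$
Since $v_k\in\nabla f(x_k)+\partial g(y_k)$, Lemma 2.2 gives Condition (i). For $k\ge2$, the same lemma with $p=x_k$ gives
$$F_{k-1}-F_k\ge\Big(1-\frac{L+|\eta|+|\delta|}2\Big)\|s_k\|^2-\frac{|\eta|}2\|s_{k-1}\|^2-\frac{|\delta|}2\|s_{k-2}\|^2.$$
Summation over $j<k\le n$ gives Condition (ii). Identity (3.14) holds with $\omega_k=\alpha_k$ for either sign of $\eta,\delta$, and gives Condition (iii).

Finally, $\operatorname{dist}(0,\partial F(y_k))\le\|v_k\|+L\|s_k\|$, and nonexpansiveness gives $\|y_1-x^*\|+r_1\le CD$. Apply Theorem 3.2. □

### 5.2. Data classification problem

The classifier in [20] is trained by applying (1.3) to a LASSO problem, so Theorem 3.3(a) gives a rate for that procedure. Large training problems are often solved by randomized methods, and the same theorems apply to them.

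We work in the Hilbert space of square-integrable $H$-valued random variables, with the convex function $X\mapsto\mathbb EF(X)$. Martingale differences are orthogonal in this space, which supplies Condition (iii). Each iterate below takes finitely many values, so all its expectations are finite. Let $x_0\in\operatorname{dom}g$ and
$$R^2=\|x_0-x^*\|^2+2\lambda(F(x_0)-F^*).$$

**Corollary 5.3.** *In (1.1), let $H=\mathbb R^m$ and let $g$ be separable. Suppose that each partial derivative of $f$ is $(1/\lambda)$-Lipschitz in its own variable. Put $V(x)=x-\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x))$. At each step choose a coordinate $i$ uniformly and independently, and subtract $V^{(i)}(x_k)$ from that coordinate of $x_k$. With $C=C(m)$,*
$$\mathbb E\|V(x_N)\|^2\le\frac{CR^2}{N^2},\qquad\mathbb EF(x_N)-F^*\le\big(1+CN^{-1/6}\big)\frac{mR^2}{4\lambda N}.$$

For fixed $m$, the second bound is asymptotically half the bound $mR^2/(2\lambda(N+m))$ of [12].

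*Proof.* For $v=V(x)$, let
$$\pi(x)=g(x)-g(x-v)+\langle\nabla f(x),v\rangle-\tfrac12\|v\|^2.$$
Since $v-\nabla f(x)\in\partial g(x-v)$,

$$F(p)\ge F(x)+\langle v,p-x\rangle-\pi(x)+\tfrac12\|v\|^2\qquad(p\in H).\tag{5.1}$$

In particular, $\|v\|^2\le2\pi(x)$. Take
$$y_k=x_{k+1},\qquad v_k=V(x_k),\qquad\alpha_k=1/m,\qquad r_k^2=\mathbb EF(x_k)-\mathbb EF(x_{k+1}).$$
Averaging the coordinatewise descent inequalities gives $r_k^2\ge\mathbb E\pi(x_k)/m$. By (5.1), $v_k$ is a $2mr_k^2$-subgradient of $\mathbb EF$ at $y_k$. Thus Condition (i) holds. Condition (ii) follows from $S_{j,n}=r_j^2+F_j-F_n$.

The vectors $x_{k+1}-x_k+v_k/m$ are martingale differences with second moment at most $2r_k^2$. Their sum over $j<k\le n$ differs from the vector in Condition (iii) by $(v_j-v_n)/m$, so that condition holds too.

Finally, (5.1) with $p=x^*$ gives $\mathbb E\|x_{k+1}-x^*\|^2\le\mathbb E\|x_k-x^*\|^2+2r_k^2$. Hence $\mathbb E\|y_k-x^*\|^2\le R^2$. Since $r_0\le R$, Theorem 3.2 completes the proof. □

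Our last application is a proximal form of loopless SVRG [9], in which the reference point is reset to the new iterate.

**Corollary 5.4.** *In (1.1), let $f$ be the average of convex functions $f_1,\dots,f_W$ with $L$-Lipschitz gradients. Let $0<\lambda L\le1/2$, $\rho\in(0,1]$, $\tilde x_0=x_0$ and*
$$x_{k+1}=\operatorname{prox}_{\lambda g}\Big(x_k-\lambda\big(\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x_k)+\nabla f(\tilde x_k)\big)\Big).$$
*Here $i_k$ is uniform. With probability $\rho$ set $\tilde x_{k+1}=x_{k+1}$, and otherwise set $\tilde x_{k+1}=\tilde x_k$. All choices are independent. With $C=C(\rho)$,*
$$\mathbb E\operatorname{dist}(0,\partial F(x_N))^2\le\frac{CR^2}{\lambda^2N^2},\qquad\mathbb EF(x_N)-F^*\le\frac{CR^2}{\lambda N}.$$

*Proof.* Let $e_k$ be the gradient estimate minus $\nabla f(x_k)$. Take $y_k=x_{k+1}$, $\alpha_k=1$ and $v_k=-s_k-e_k\in\nabla f(x_k)+\partial g(y_k)$. Write
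$$F_k=\mathbb EF(y_k),\quad\tilde F_k=\mathbb EF(\tilde x_k),\quad b_k=\mathbb E\|x_{k+1}-\tilde x_k\|^2,\quad c_k=\mathbb E\|x_k-\tilde x_k\|^2.$$
The $e_k$ are martingale differences. Applying (2.1) to each $f_i$ gives
$$\mathbb E\|e_k\|^2\le2L\,\mathbb ED_f(\tilde x_k,x_k)\le L^2c_k.$$
Lemma 2.2 with $p=\tilde x_k$ yields
$$\tilde F_k-F_k+\frac{c_k-b_k}2\ge\mathbb E\Big[\frac{1-L}2\|s_k\|^2+\langle e_k,s_k\rangle+\frac{\|e_k\|^2}{2L}\Big]\ge0,$$
because $L\le1/2$.

We have $c_{k+1}=(1-\rho)b_k$ and $\tilde F_{k+1}=(1-\rho)\tilde F_k+\rho F_k$. Thus $\Psi_k=\tilde F_k+\rho c_k/2$ satisfies

$$\Psi_k-\Psi_{k+1}=\rho\Big(\tilde F_k-F_k+\frac{c_k-(1-\rho)b_k}2\Big)\ge\frac{\rho^2}2b_k.\tag{5.2}$$

Put $r_k^2=\Psi_k-\Psi_{k+1}+c_k$. By (5.2), each of $b_k$, $\mathbb E\|s_k\|^2$, $\mathbb E\|e_k\|^2$ and $|\tilde F_k-F_k|$ is at most $Cr_k^2$. Lemma 2.2 gives Condition (i). The vector in Condition (iii) equals $v_j-v_n-\sum_{k=j+1}^ne_k$, so orthogonality gives that condition.

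By (5.2), $S_{j,n}\le c_j+C(\Psi_j-\Psi_{n+1})$. Moreover,
$$\Psi_j\le F_j+Cr_j^2,\qquad\Psi_{n+1}\ge\min\{\tilde F_j,F_j,\dots,F_n\}\ge\min_{j\le k\le n}F_k-Cr_j^2.$$
This proves Condition (ii).

Finally, $r_0^2\le F(x_0)-F^*$, $\mathbb E\|y_0-x^*\|^2\le CR^2$ and $\operatorname{dist}(0,\partial F(y_k))\le\|v_k\|+L\|s_k\|$. Apply Theorem 3.2. □

## 6. Conclusions

For convex minimization, Conditions (i)–(iii) force the last residual to be comparable with the best one, and the consistency condition cannot be dropped. This gives the last-iterate rate of the contraction algorithm of [20] on (1.1), for all its original parameters. Under the additional hypotheses of Theorem 3.3(b), formula (4.1) gives the exact first-order effect of its two inertial terms on the worst-case objective error.

We have not optimized the constants $C$. In the randomized applications they depend on $m$ or $\rho$, and finding their best dependence on these parameters remains open.

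## References

[1] Attouch, H.; Bolte, J.; Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Math. Program.* **137** (2013), 91–129.

[2] Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **184** (2020), 243–287.

[3] Barzilai, G.; Shamir, O. Are convex optimization curves convex? Preprint (2025), arXiv:2503.10138.

[4] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] Cai, X.; Gu, G.; He, B. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.* **57** (2014), 339–363.

[6] Cai, Y.; Oikonomou, A.; Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *Adv. Neural Inf. Process. Syst.* **35** (2022).

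[7] Drori, Y.; Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* **145** (2014), 451–482.

[8] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

[9] Kovalev, D.; Horváth, S.; Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *Proc. Algorithmic Learning Theory* (2020).

[10] Lee, C.-P.; Wright, S. J. First-order algorithms converge faster than $O(1/k)$ on convex problems. *Proc. Int. Conf. Machine Learning* (2019).

[11] Liu, K.; Hu, J. Sharp last-iterate objective bounds for Douglas–Rachford splitting. Preprint (2026), arXiv:2612.01305.

[12] Lu, Z.; Xiao, L. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* **152** (2015), 615–642.

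[13] Monteiro, R. D. C.; Svaiter, B. F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* **20** (2010), 2755–2787.

[14] Monteiro, R. D. C.; Svaiter, B. F. Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems. *SIAM J. Optim.* **21** (2011), 1688–1720.

[15] Ochs, P.; Chen, Y.; Brox, T.; Pock, T. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.* **7** (2014), 1388–1419.

[16] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[17] Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. Int. Conf. Machine Learning* (2013).

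[18] Shen, L.; Kılınç-Karzan, F. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. Preprint (2026), arXiv:2604.07662.

[19] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), 323–345.

[20] Suantai, S.; Cholamjiak, P.; Inkrong, P.; Kesornprom, S. A fast contraction algorithm using two inertial extrapolations for variational inclusion problem and data classification. *Carpathian J. Math.* **40** (2024), no. 3, 737–752.

[21] Sun, T.; Yin, P.; Li, D.; Huang, C.; Guan, L.; Jiang, H. Non-ergodic convergence analysis of heavy-ball algorithms. *Proc. AAAI Conf. Artificial Intelligence* **33** (2019).

[22] Taylor, A. B.; Hendrickx, J. M.; Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* **27** (2017), 1283–1313.

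[23] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[24] Zamani, M.; Glineur, F. Exact convergence rate of the last iterate in subgradient methods. Preprint (2023), arXiv:2307.11134.

[25] Zhang, C.; Wang, Y. Proximal algorithm for solving monotone variational inclusion. *Optimization* **67** (2018), 1197–1209.
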